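\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Vc}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{Accelerated Jacobian-Free Methods for Min-Max Optimization\\with Dual-Linear Coupling over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

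\begin{document}
\maketitle

\begin{abstract}
We study $\min_x\max_y \ip{y,f(x)}+\phi(x)$, where $y$ ranges over the probability simplex, $x$ ranges over a convex set of Euclidean diameter $R$, and the $n$ components of $f$ are convex, $G$-Lipschitz and $L$-smooth. The components are split into $N$ blocks. A query returns the values of one block and one product with its Jacobian from each side. Let $\kappa=GR/\eps$. For $LR\lesssim G$, we prove that the randomized complexity of finding an $\eps$-optimal primal point is
\[
\tilde\Theta\big(N\kappa^{1/2}+(N\kappa)^{2/3}\big),
\]
up to logarithms of $\kappa$ and the dimensions. The lower bound holds for affine components, with polynomially large blocks and dimension. Thus, once $N\ge\sqrt\kappa$, the error after $K$ passes over the data decays at the accelerated rate $1/K^2$, although the objective is nonsmooth and the Jacobian is never formed. Deterministic methods need $\Omega(N\kappa^{2/3})$ queries. The algorithm rests on a property of historical regularization: with anchors at dyadic lags, the whole dual trajectory lies under one measure of polylogarithmic mass, so one sample of gradients can serve all iterations.
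\end{abstract}

\section{Introduction}\label{sec:intro}

Min-max problems that are linear in the dual variable arise whenever an adversary reweights a family of losses, as in distributionally robust and worst-group learning. \citet{mdh} identified this \emph{dual-linear} class as lying between bilinear games and general convex-concave problems. They split the losses into blocks, compared full vector methods with methods that visit random blocks, and asked for lower bounds in both settings. We consider the instance of their problem in which the adversary may choose any probability vector:
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ \Big[P(x):=\max_{y\in\Delta_n}\Lc(x,y)=\max_{i\le n}f_i(x)+\phi(x)\Big],\qquad \Lc(x,y):=\ip{y,f(x)}+\phi(x).
\end{equation}
Our question is how many block queries are needed to solve~\eqref{eq:problem}, and how much randomization helps.

\subsection{Technical Motivation}
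Suppose that the components are split into $N$ blocks. A query to a block returns what automatic differentiation provides cheaply: its values, a vector-Jacobian product, and a Jacobian-vector product. We call one query to every block a \emph{pass}. In this discussion, $\kappa=GR/\eps$ and $LR\lesssim G$.

Mirror-prox, smoothing, and the full vector method of \citet{mdh} use $\tilde O(\kappa)$ passes \citep{nem04,nes05}. Ball acceleration gives $\tilde O(N\kappa^{2/3}+\sqrt N\kappa)$ queries \citep{cjjs21}. For bilinear games on a ball, $\tilde O(\kappa^{2/3})$ passes suffice \citep{kos}. None of these bounds goes below $\kappa^{2/3}$ passes, whatever the number of blocks.

Accelerated prox-linear methods need only $O(\sqrt\kappa)$ iterations \citep{dp19,lz23,llk26}. Each iteration, however, uses the entire $n\times d$ Jacobian, which can take $\min\{n,Nd\}$ queries to assemble. We ask whether the accelerated rate survives without the Jacobian.

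\subsection{Contributions}
All results concern~\eqref{eq:problem} under Assumption~\ref{asm}, with the oracle of Definition~\ref{def:oracle}.
\begin{itemize}
\item {\bf An accelerated rate in the number of passes:} With $\tilde O(K)$ passes and $\tilde O(S)$ gradients of single components, a randomized method reaches error
\[
\tilde O\Big(\frac{GR+LR^2}{K^2}+\frac{GR}{K\sqrt S}\Big)
\]
(Theorem~\ref{thm:upper}). For $LR\lesssim G$ this gives $\tilde O(N\kappa^{1/2}+(N\kappa)^{2/3})$ block queries.
\item {\bf Matching lower bounds:} Both terms are necessary for every randomized algorithm, up to a logarithmic factor. This holds already for affine components, when the blocks and the dimension are polynomially large and $\X$ may be any convex set (Theorem~\ref{thm:lower}).
\item {\bf A separation from deterministic methods:} Deterministic algorithms need $\Omega(N\kappa^{2/3})$ queries (Theorem~\ref{thm:det}). For $LR\lesssim G$, randomization therefore saves a factor of at least $\min\{N^{1/3},\kappa^{1/6}\}$, up to logarithms.
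\end{itemize}
These are bounds on queries. We do not claim an improvement in arithmetic complexity.

\subsection{Related Work}
Our outer method is an accelerated prox-linear method with several prox-centers, a device that \citet{mdh} call historical regularization. \citet{kos} use a multi-point proximal method to limit the movement of their subproblems and so amortize the cost of learning a fixed matrix. Their work is the closest to ours, and it motivates our dyadic choice of centers.

\citet{jksw} showed that samples can be reused across subproblems that are solved to high accuracy, which improves trade-offs between full and sampled queries. Here the right sampling distribution moves with the dual iterate, and the sampled gradients move with the primal iterate. Proposition~\ref{prop:envelope} and Lemma~\ref{lem:stale} address these two difficulties.

Our inner solver is a variance-reduced method in the spirit of \citet{jz13} and \citet{cjst19}. Using sketches in a way that leaves the trajectory independent of the sketch is due to \citet{cjjs24}. They compute all $n$ gradients in each pass and obtain $\tilde O(n\kappa^{1/3}+\kappa^2)$ component evaluations. We also use rounding to a randomly shifted grid \citep{sz99} and reservoir sampling \citep{vitter}.

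For one block, \citet{ks} proved a deterministic $\tilde\Omega(\kappa^{2/3})$ lower bound, and \citet{wf26} prove lower bounds for randomized methods. Our $(N\kappa)^{2/3}$ bound adapts the random matrix argument of \citet{bhsw}. Our $N\kappa^{1/2}$ bound needs a different construction. It hides a chain in random blocks, as in \citet{cjjs21}, but must do so with affine functions. Its analysis uses stopped likelihood ratios, as in \citet{ser18}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:template} states the upper bound and analyzes the outer method, and Section~\ref{sec:stoch} implements it with few queries. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} compares the results and lists their limitations.

\section{Preliminaries}\label{sec:prelim}
Unmarked norms are Euclidean, and $(t)_+=\max\{t,0\}$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. The Jacobian of $f$ is $\nabla f(x)\in\R^{n\times d}$, and $P_\star=\min_\X P$.

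\begin{assumption}\label{asm}
The set $\X\subset\R^d$ is compact and convex, with diameter at most $R$. The function $\phi:\X\to\R$ is closed and convex. Each $f_i:\R^d\to\R$ is convex with $L$-Lipschitz gradient, and $\norm{\nabla f_i}\le G$ on $\X$. The algorithm knows $\X$, $\phi$, and the constants $G,R>0$ and $L\ge0$.
\end{assumption}

\begin{definition}\label{def:oracle}
Let $B_1,\dots,B_N$ partition $[n]$. A \emph{block query} consists of $J\in[N]$, $x\in\X$, $u\in\R^d$ and $y\in\R^{B_J}$. It returns
\[
f_{B_J}(x),\qquad \nabla f_{B_J}(x)^\top y,\qquad \nabla f_{B_J}(x)\,u .
\]
A \emph{pass} returns the same three objects for the whole of $f$ and costs $N$ block queries. A \emph{single gradient} $\nabla f_i(x)$ costs one block query.
\end{definition}

The first two outputs form the gradient of the block coupling $\ip{y,f_{B_J}(x)}$, which is the usual finite-sum oracle. The third is a directional derivative. For affine $f$ it is a difference of values, and the oracle amounts to matrix-vector products with one block of rows.

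An algorithm \emph{solves} a class of instances to accuracy $\eps$ if, on each instance, it outputs $x\in\X$ with $P(x)-P_\star\le\eps$ with probability at least $2/3$.

\section{The Outer Method and Its Analysis}\label{sec:template}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{asm} hold, and let $K\ge2$ and $S\ge1$ be integers. There is a randomized algorithm that uses $\tilde O(K)$ passes and $\tilde O(S)$ single gradients and, with probability at least $2/3$, returns $x\in\X$ with
\[
P(x)-P_\star\lesssim\Big(\frac{GR+LR^2}{K^2}+\frac{GR}{K\sqrt S}\Big)\log K\,\log(nK).
\]
Here $\tilde O$ hides a fixed power of $\log(ndK)$.
\end{thm}

Taking $S=NK$ and solving for $K$ gives the block complexity.

\begin{cor}\label{cor:block}
Under Assumption~\ref{asm}, problem~\eqref{eq:problem} can be solved to accuracy $\eps\le GR$ with
\[
\tilde O\bigg(N\sqrt{\frac{GR+LR^2}{\eps}}+\Big(\frac{NGR}{\eps}\Big)^{2/3}\bigg)
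\]
block queries, where $\tilde O$ hides a fixed power of $\log(2nd(GR+LR^2)/\eps)$.
\end{cor}

In this section we define a \emph{reference trajectory} by solving subproblems exactly, without regard to cost. Section~\ref{sec:stoch} reproduces this trajectory with few queries.

\subsection{Normalization and the Dual Regularizer}
Fix $x_0\in\X$ and compute $\bar f=\max_if_i(x_0)$ with one pass. A component with $f_i(x_0)<\bar f-2GR$ never attains the maximum on $\X$, so we drop it. Next, append a variable $t\in[-R,R]$, replace $f_i$ by $f_i(x)-\bar f-Gt$, and replace $\phi$ by $\phi(x)+\bar f+Gt$. This leaves $P$ unchanged and increases $G$ and $R$ by constant factors. Finally, rescale the primal variable and replace $L$ by $L+G$. We may therefore assume that
\begin{equation}\label{eq:normal}
R=1,\qquad G\le L,\qquad |f_i|\le4G\ \text{on }\X,\qquad \max_if_i(x_\star)=0
\end{equation}
for some saddle point $(x_\star,y_\star)$. The last equality comes from the choice of $t$. In particular, $P_\star=\phi(x_\star)$.

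Set $\Xi=2ndK$, $p=\lceil\log_2K\rceil$ and $\Lambda=\lceil\log_2(nK)\rceil$. We replace the exponential weights of entropic mirror descent by a sum of hinges, which is easier to sample. An \emph{atom} is a pair $\omega=(i,l)$ in $\Omega=[n]\times\{0,\dots,\Lambda\}$, and its weight is $w_\omega=w_l=2^{l-\Lambda}$. We write $w(\cdot)$ for the weight of a set of atoms and $\ip{\cdot,\cdot}_w$ for the weighted inner product on $\R^\Omega$. For $\tau\in\R^\Omega$, define
\[
v(\tau)_{i,l}=(\tau_{i,l}-l)_+,\qquad h(\tau)=\tfrac12\norm{v(\tau)}_w^2,\qquad D(\tau,\tau')=h(\tau)-h(\tau')-\ip{v(\tau'),\tau-\tau'}_w.
\]
The function $h$ is convex and $1$-smooth in $\norm\cdot_w$, with gradient $v$. Hence
\begin{equation}\label{eq:cocoercive}
D(\tau,\tau')\ge\tfrac12\norm{v(\tau)-v(\tau')}_w^2 .
\end{equation}
We identify $\sigma\in\R^n$ with the element $(i,l)\mapsto\sigma_i$ of $\R^\Omega$. The ordinary gradient of $h$ on $\R^n$ is then $y(\sigma)_i=\sum_lw_l(\sigma_i-l)_+\ge0$.

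\subsection{The Reference Trajectory and a First Gap Bound}
Let
\[
\alpha=\min\Big\{\frac1{4L},\frac{\sqrt S}{KG}\Big\},\qquad a_k=\alpha k,\qquad A_k=\sum_{r\le k}a_r,\qquad \theta_j=\frac{2^{-j}}{\sum_{r=0}^p2^{-r}}\quad(0\le j\le p).
\]
Start from $\bar x_0=x_0$, with $\sigma_k=0$ for $k\le0$. For $k=1,\dots,K$, define
\begin{align*}
z_k&=(A_{k-1}\bar x_{k-1}+a_kx_{k-1})/A_k, &\ell_k(x)&=f(z_k)+\nabla f(z_k)(x-z_k),\\
s_k(x)&=\underbrace{\textstyle\sum_{j=0}^p\theta_j\sigma_{k-2^j}}_{\text{historical regularization}}+\,a_k\ell_k(x), &\Phi_k(x)&=a_k\phi(x)+\tfrac12\norm{x-x_{k-1}}^2,
\end{align*}
where $\Phi_k=+\infty$ outside $\X$. Let $x_k^\circ$ minimize $Q_k=h\circ s_k+\Phi_k$. This point is the unique fixed point of
\[
T_k(x)=\argmin_{x'}\ \ip{\nabla(h\circ s_k)(x),x'}+\Phi_k(x').
\]
Let $\mathrm{round}_k$ be rounding to the nearest point of the grid $\varrho\mathbb Z^d$, translated by a uniformly random shift that is independent for each $k$. We take $\varrho=\Xi^{-c}$ for a large universal constant $c$, and set
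\begin{equation}\label{eq:outer}
x_k=T_k(\mathrm{round}_k(x_k^\circ)),\qquad \sigma_k=s_k(x_k),\qquad \bar x_k=(A_{k-1}\bar x_{k-1}+a_kx_k)/A_k .
\end{equation}
Write $y_k=y(\sigma_k)$ and $v_k=v(\sigma_k)$. The purpose of rounding is that an accurate approximation of $x_k^\circ$ will usually give \emph{exactly} the same $x_k$, whatever randomness was used to find it.

We record some elementary bounds. Since $a_kG\le K/4$, \eqref{eq:normal} gives $\norm{s_k(x)}_\infty\le2K^2$ on $\X$. The maps $\nabla(h\circ s_k)$ and $T_k$ are $\mathsf L$-Lipschitz with $\mathsf L=nK^2$. The vector $\nabla(h\circ s_k)(T_kx)-\nabla(h\circ s_k)(x)$ is a subgradient of $Q_k$ at $T_kx$, and $Q_k$ is $1$-strongly convex. Therefore
\begin{equation}\label{eq:certificate}
(1+\mathsf L)^{-1}\norm{x-T_kx}\le\norm{x-x_k^\circ}\le(1+\mathsf L)\norm{x-T_kx}.
\end{equation}
We also have $\norm{x_k-x_k^\circ}\le\mathsf L\sqrt d\,\varrho$. So for $c$ large, $Q_k$ has a subgradient of norm at most $1/K$ at $x_k$, and
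\begin{equation}\label{eq:Vk}
V_k:=\tfrac12\norm{x_{k-1}-x_k^\circ}^2+D(\sigma_{k-1},s_k(x_k^\circ))\le\tfrac12\norm{x_k-x_{k-1}}^2+D(\sigma_{k-1},\sigma_k)+\tfrac1K .
\end{equation}
Finally, $a_k/A_k=2/(k+1)$ gives
\begin{equation}\label{eq:zmove}
\norm{z_{k+1}-z_k}\le\norm{z_{k+1}-\bar x_k}+\norm{\bar x_k-z_k}\le4/(k+1).
\end{equation}

\begin{prop}\label{prop:gap}
Let $B=(p+1)(\Lambda+1)+2$ and $e_{k,i}=\norm{\nabla f_i(z_k)-\nabla f_i(x_\star)}$. For every realization of the shifts, $P(\bar x_K)-P_\star\le B/A_K$, and
\begin{equation}\label{eq:budget}
\mathcal C:=\sum_{k=1}^K\Big[\tfrac14\norm{x_k-x_{k-1}}^2+\sum_{j=0}^p\theta_jD(\sigma_{k-2^j},\sigma_k)+\frac{a_k}{2L}\sum_{i=1}^ny_{k,i}e_{k,i}^2\Big]\le B .
\end{equation}
Consequently, $\sum_kV_k\le2B+1$.
\end{prop}
\begin{proof}
The small subgradient of $Q_k$ at $x_k$ gives
\[
a_k\big[\ip{y_k,\ell_k(x_k)-\ell_k(x_\star)}+\phi(x_k)-P_\star\big]\le\tfrac12\norm{x_\star-x_{k-1}}^2-\tfrac12\norm{x_\star-x_k}^2-\tfrac12\norm{x_k-x_{k-1}}^2+\tfrac1K .
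\]
Each $f_i$ is convex and smooth, so $\ell_{k,i}(x_\star)\le f_i(x_\star)-e_{k,i}^2/(2L)\le-e_{k,i}^2/(2L)$.

Fix $y\in\Delta_n$ and let $W(\sigma)=h(\sigma)-\ip{y,\sigma}+\Lambda+1$. Since $h(\sigma)\ge\frac12\sum_i(\sigma_i-\Lambda)_+^2$, we have $W\ge0$. Also $W(0)=\Lambda+1$. By the definition of $\sigma_k$,
\[
a_k\ip{y-y_k,\ell_k(x_k)}=\sum_j\theta_j\ip{y-y_k,\sigma_k-\sigma_{k-2^j}}=\sum_j\theta_j\big[W(\sigma_{k-2^j})-W(\sigma_k)-D(\sigma_{k-2^j},\sigma_k)\big].
\]
When summed over $k$, the $W$ terms contribute at most $\sum_j\theta_j2^jW(0)\le(p+1)(\Lambda+1)$.

Smoothness and convexity give, for each $i$,
\[
A_kf_i(\bar x_k)\le A_{k-1}f_i(\bar x_{k-1})+a_k\ell_{k,i}(x_k)+\frac{La_k^2}{2A_k}\norm{x_k-x_{k-1}}^2,
\]
and $La_k^2/(2A_k)\le\alpha L\le1/4$. Weight these inequalities by $y_i$, add the two preceding displays, sum over $k$, and use the convexity of $\phi$. The result is
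\[
A_K\big[\Lc(\bar x_K,y)-P_\star\big]+\mathcal C\le B .
\]
Maximizing over $y$ proves the first claim, and $y=y_\star$ proves~\eqref{eq:budget}. The last claim follows from~\eqref{eq:Vk} and $\theta_0\ge1/2$.
\end{proof}

\subsection{Historical Regularization Confines the Dual Trajectory}
The next result is the reason for the dyadic anchors. The set of \emph{heavy} atoms at iteration $k$ is
\[
\Hc_k=\{(i,l)\in\Omega:\ \sigma_{k,i}\ge1,\ l\le\sigma_{k,i}+3\}.
\]
Thus $\Hc_0=\emptyset$. Suppose that $\sigma_{k,i}\ge1$, and let $l'=\min\{\Lambda,\lfloor\sigma_{k,i}\rfloor-1\}$. Then $(v_k)_{i,l'}\ge1$, and so
\begin{equation}\label{eq:rowmass}
\sum_{l:(i,l)\in\Hc_k}w_l\le32\,w_{l'}\le32\min\Big\{y_{k,i},\ \sum_lw_l(v_k)_{i,l}^2\Big\}.
\end{equation}

\begin{prop}\label{prop:envelope}
The set $\Hc=\bigcup_{k\le K}\Hc_k$ has weight at most $128(p+1)B$.
\end{prop}
\begin{proof}
We use a Rademacher--Menshov chaining argument. Fix $s\in\{0,\dots,2^p-1\}$. For $k\le K$, let $k_j$ be the largest integer at most $k$ that is congruent to $s$ modulo $2^j$. Then $k_0=k$, $k_{j+1}\in\{k_j,k_j-2^j\}$ and $k_p-2^p\le0$. Since $v_r=0$ for $r\le0$, the vector $v_k$ is a sum of some of the $p+1$ increments $v_{k_j}-v_{k_j-2^j}$. By Cauchy--Schwarz, each atom satisfies
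\[
\max_{k\le K}(v_k)_\omega^2\le(p+1)\sum_{j=0}^p\ \sum_{\substack{1\le r\le K\\ r\equiv s\ (\mathrm{mod}\ 2^j)}}(v_r-v_{r-2^j})_\omega^2 .
\]
Averaging over $s$ replaces the congruence condition by a factor $2^{-j}\le2\theta_j$. Now~\eqref{eq:cocoercive} and~\eqref{eq:budget} give $\sum_\omega w_\omega\max_k(v_k)_\omega^2\le4(p+1)B$. To finish, apply~\eqref{eq:rowmass} to each $i$ at an iteration $k$ that maximizes $\sigma_{k,i}$.
\end{proof}

\section{A Stochastic Solver That Reuses Its Samples}\label{sec:stoch}
We solve each subproblem by sampling atoms, and we use the same samples for every $k$. A sampled heavy atom uses a stored gradient. Proposition~\ref{prop:envelope} will show that few gradients need to be stored. Any other sampled atom needs a fresh gradient, but it matters only if its weight has grown substantially, and a sketch of the Jacobian detects this.

\subsection{Stored Gradients}
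Suppose that an atom $\omega$ is heavy at iterations $k_1<k_2<\cdots$. At iteration $k_r$, with probability $a_{k_r}/(a_{k_1}+\dots+a_{k_r})$, we reset its \emph{stamp} to $k_r$. These choices use independent coins. Let $\mathrm{st}_k(\omega)$ be the stamp after iteration $k$.

For subproblem $k$, let $M=a_k\nabla f(z_k)$. We view $M$ as a map into $\R^\Omega$, whose row at $(i,l)$ is the $i$-th row of $M$. Define a second map $\tilde M$ by its rows
\[
\tilde M_{i,l}=\begin{cases}a_k\nabla f_i\big(z_{\mathrm{st}_{k-1}(i,l)}\big)&\text{if }(i,l)\in\Hc_{k-1},\\ a_k\nabla f_i(z_k)&\text{otherwise.}\end{cases}
\]
Let $E=M-\tilde M$ and $\zeta_k^2=\sum_\omega w_\omega\norm{E_\omega}^2$. Then $\norm{Ex}_w\le\zeta_k\norm x$. All rows of $M$ and $\tilde M$ have squared norm at most
\[
m:=(a_KG)^2\le S .
\]

\begin{lemma}\label{lem:stale}
Conditionally on the shifts, each atom receives at most $1+2\ln K$ stamps in expectation, and $\E\sum_{k=1}^K\zeta_k^2=\tilde O(K)$.
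\end{lemma}
\begin{proof}
The expected number of stamps is $\sum_ra_{k_r}/(a_{k_1}+\dots+a_{k_r})\le1+\ln(A_K/a_1)\le1+2\ln K$. For $s\le r$, the stamp after iteration $k_r$ equals $k_s$ with probability $a_{k_s}/(a_{k_1}+\dots+a_{k_r})$. Exchanging the order of summation gives, for $\omega=(i,l)$,
\[
\sum_ra_{k_r}\,\E\,e^2_{\mathrm{st}_{k_r}(\omega),i}\le(1+2\ln K)\sum_sa_{k_s}e_{k_s,i}^2 .
\]
By~\eqref{eq:zmove}, $a_{k+1}\norm{\nabla f_i(z_{k+1})-\nabla f_i(z_k)}\le4\alpha L\le1$. We have $\zeta_1=0$, and for $1\le k<K$ the triangle inequality through $\nabla f_i(z_k)$ and $\nabla f_i(x_\star)$ gives
\[
\zeta_{k+1}^2\le3\sum_{\omega=(i,l)\in\Hc_k}w_l\Big[1+2a_Ka_k\big(e_{k,i}^2+e_{\mathrm{st}_k(\omega),i}^2\big)\Big].
\]
Sum over $k$ and apply~\eqref{eq:rowmass} and~\eqref{eq:budget}:
\[
\E\sum_k\zeta_k^2\lesssim K\,w(\Hc)+(1+\ln K)\,a_KLB .
\]
This is $\tilde O(K)$ by Proposition~\ref{prop:envelope} and $a_KL\le K/4$.
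\end{proof}

\subsection{One Run of the Solver}
A run has a damping parameter $\lambda\ge2$, which is a power of two, and a step size $\gamma=2^{-\lceil c''\log_2\Xi\rceil}$. Let $\mathsf T=\lceil c'\ln\Xi\rceil$. The constants $c'$ and $c''$ are fixed in Section~\ref{sec:together}.

A \emph{pool} is a sequence of $\mathsf T/\gamma$ independent random subsets of $\Omega$. Each subset contains each atom $\omega$ independently with probability $\gamma mw_\omega$. Algorithm~\ref{alg:run} consumes one subset per step. A smaller $\gamma$ means more steps, but the expected number of occurrences of $\omega$ in a pool is always $\mathsf Tmw_\omega$.

\begin{algorithm}[ht]
\caption{One run on subproblem $k$, with damping $\lambda$ and a given pool}\label{alg:run}
\begin{algorithmic}[1]
\State Set $(\hat u,\hat\sigma)=(x_{k-1},\sigma_{k-1})$, $\ \mathbb B=\{u:\norm{u-x_{k-1}}^2\le\lambda/K\}$, $\ T=1/(\gamma\lambda)$, $\ q=1-\gamma(1+\lambda)$.
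\For{$\lambda\mathsf T$ epochs}
\State Compute $s_k(\hat u)$ and $\hat g=M^\top y(\hat\sigma)$ with one pass. Set $u_0=\hat u$, $\beta_0=\hat\sigma$, $\xi_0=0$.
\For{$t=0,\dots,T-1$}
\State Take the next set $\mathcal S$ of the pool. With $\tau_t=\beta_t+\tilde M\xi_t$, let
\[
g_t=\hat g+\frac1{\gamma m}\sum_{\omega\in\mathcal S}\big(v(\tau_t)-v(\hat\sigma)\big)_\omega\tilde M_\omega .
\]
\State $u_{t+1}=\argmin_{u\in\mathbb B}\ \gamma\Phi_k(u)+\frac12\norm{u-u_t+\gamma(g_t+\lambda(u_t-\hat u))}^2$.
\State $\beta_{t+1}=q\beta_t+\gamma(s_k(\hat u)+\lambda\hat\sigma)$ and $\xi_{t+1}=q\xi_t+\gamma(u_t-\hat u)$.
\EndFor
\State Set $(\hat u,\hat\sigma)=(u_T,\ \beta_T+M\xi_T)$, using one pass.
\EndFor
\State\Return $\hat u$.
\end{algorithmic}
\end{algorithm}

A run makes $2\lambda\mathsf T$ passes. Since $\mathbb B$ has radius $\sqrt{\lambda/K}$, we always have
\begin{equation}\label{eq:xi}
\norm{\xi_t}\le\gamma T\cdot2\sqrt{\lambda/K}\le2/\sqrt K .
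\end{equation}
Call an atom $(i,l)\notin\Hc_{k-1}$ \emph{relevant} at step $t$ if $\max\{(\beta_t+M\xi_t)_i,\hat\sigma_i\}\ge l-2$. Among the atoms outside $\Hc_{k-1}$, only relevant ones can contribute to $g_t$.

\begin{prop}\label{prop:run}
Fix the shifts and stamps, and suppose that $\lambda\ge\lambda_k:=2+80\zeta_k^2+2KV_k$. There is a quantity $\mathsf M$, bounded by a fixed polynomial in $n$, $K$ and $\lambda$, for which the following holds whenever $\gamma\le1/(17K\mathsf M)$. Over a random pool, the output of Algorithm~\ref{alg:run} satisfies
\[
\E\norm{\hat u-x_k^\circ}^2\le2e^{-\mathsf T/8}V_k+32\gamma\mathsf M .
\]
Moreover, the expected number of sampled relevant atoms during the run is $O(\mathsf Tm\lambda/K)$.
\end{prop}
\begin{proof}
Write $x^\circ=x_k^\circ$, $\sigma^\circ=s_k(x^\circ)$, $v^\circ=v(\sigma^\circ)$ and $\zeta=\zeta_k$. Define
\[
\Vc(u,\tau)=\tfrac12\norm{u-x^\circ}^2+D(\tau,\sigma^\circ).
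\]
The run starts with $\Vc=V_k$, and $x^\circ\in\mathbb B$ because $\lambda\ge2KV_k$. Each vector $\beta_t+M\xi_t$ is a convex combination of $\hat\sigma$ and $s_k(u_0),\dots,s_k(u_{t-1})$. Hence all states are polynomially bounded. We take $\mathsf M\ge\lambda$ large enough that $\gamma^2\mathsf M$ bounds the total of the $O(\gamma^2)$ terms below.

\paragraph{1. One step.} Let $\Vc_t=\Vc(u_t,\tau_t)$, $\hat\Vc=\Vc(\hat u,\hat\sigma)$, $\hat v=v(\hat\sigma)$, and
\[
\Delta_t=\norm{u_t-\hat u}^2+\norm{v(\tau_t)-\hat v}_w^2 .
\]
Let $*$ denote the adjoint with respect to $\ip{\cdot,\cdot}_w$. Given the past, $g_t$ has mean $M^*v(\tau_t)-E^*(v(\tau_t)-\hat v)$ and variance at most $\norm{v(\tau_t)-\hat v}_w^2/\gamma$. The proximal map in line~6 is a $(1+\gamma)^{-1}$-contraction, and it sends $x^\circ-\gamma M^*v^\circ$ to $x^\circ$. Therefore
\begin{align*}
\E_t\tfrac12\norm{u_{t+1}-x^\circ}^2\le{}&\big(\tfrac12-\gamma\big)\norm{u_t-x^\circ}^2-\gamma\ip{v(\tau_t)-v^\circ,M(u_t-x^\circ)}_w-\gamma\lambda\ip{u_t-\hat u,u_t-x^\circ}\\
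&+\gamma\ip{v(\tau_t)-\hat v,E(u_t-x^\circ)}_w+\tfrac\gamma2\Delta_t+O(\gamma^2).
\end{align*}
Line~7 can be rewritten as
\[
\tau_{t+1}-\tau_t=\gamma\big[M(u_t-x^\circ)-E(u_t-\hat u)-(\tau_t-\sigma^\circ)-\lambda(\tau_t-\hat\sigma)\big].
\]
By smoothness, $D(\tau_{t+1},\sigma^\circ)\le D(\tau_t,\sigma^\circ)+\ip{v(\tau_t)-v^\circ,\tau_{t+1}-\tau_t}_w+O(\gamma^2)$.

When we add the primal and dual bounds, the two terms containing $M$ cancel. We have $\ip{v(\tau_t)-v^\circ,\tau_t-\sigma^\circ}_w\ge D(\tau_t,\sigma^\circ)$. The three-point identity and~\eqref{eq:cocoercive} give
\[
\ip{u_t-\hat u,u_t-x^\circ}+\ip{v(\tau_t)-v^\circ,\tau_t-\hat\sigma}_w\ge\Vc_t-\hat\Vc+\tfrac12\Delta_t .
\]
By Cauchy--Schwarz and~\eqref{eq:cocoercive}, the two terms containing $E$ sum to at most $\gamma\zeta\sqrt{2\Vc_t\Delta_t}\le\gamma(\frac12\Vc_t+\zeta^2\Delta_t)$. Since $\frac\lambda2-\zeta^2-\frac12\ge\frac\lambda4$, we obtain
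\begin{equation}\label{eq:step}
\E_t\Vc_{t+1}\le\big(1-\gamma(\lambda+\tfrac12)\big)\Vc_t+\gamma\lambda\hat\Vc-\tfrac{\gamma\lambda}4\Delta_t+\gamma^2\mathsf M .
\end{equation}

\paragraph{2. One epoch.} Condition on the start of the epoch, and let $\bar\Delta=\frac1T\sum_{t<T}\Delta_t$. We have $(1-\gamma(\lambda+\frac12))^T\in[\frac14,\frac1e]$. Unrolling~\eqref{eq:step} gives $\E\Vc_t\le\hat\Vc+\gamma\mathsf M/\lambda$ for all $t\le T$, and
\[
\E\Vc_T\le\big(1-\tfrac1{4\lambda}\big)\hat\Vc-\tfrac1{16}\E\bar\Delta+\gamma\mathsf M/\lambda .
\]
Line~8 moves $\tau_T$ by $E\xi_T$, and $\norm{\xi_T}^2\le\bar\Delta/\lambda^2$. By smoothness, the new value of $\hat\Vc$ is at most
\[
\Vc_T+\sqrt{2\Vc_T}\,\zeta\norm{\xi_T}+\tfrac12\zeta^2\norm{\xi_T}^2\le\big(1+\tfrac1{8\lambda}\big)\Vc_T+\frac{5\zeta^2}\lambda\bar\Delta .
\]
Since $5\zeta^2/\lambda\le1/16$, its expectation is at most $(1-\frac1{8\lambda})\hat\Vc+2\gamma\mathsf M/\lambda$. Iterating over $\lambda\mathsf T$ epochs proves the first claim. It also shows that $\E\hat\Vc$ and $\E\Vc_t$ never exceed $V_k+17\gamma\mathsf M\le\lambda/K$.

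\paragraph{3. Relevant atoms.} The atoms with $l\le3$ have total weight at most $15n2^{-\Lambda}\le15/K$. Let $(i,l)$ be relevant with $l\ge4$. It is not in $\Hc_{k-1}$, so $\sigma_{k-1,i}\le l-3$. At the atom $(i,l-3)$, the vector $v_{k-1}$ therefore vanishes, while $v(\beta_t+M\xi_t)$ or $\hat v$ is at least $1$. So the relevant atoms have weight at most
\[
15/K+8\norm{v(\beta_t+M\xi_t)-v_{k-1}}_w^2+8\norm{\hat v-v_{k-1}}_w^2 .
\]
By~\eqref{eq:xi}, $\norm{v(\beta_t+M\xi_t)-v(\tau_t)}_w^2\le4\zeta^2/K\le\lambda/K$. By~\eqref{eq:cocoercive}, each of $v(\tau_t)$, $\hat v$ and $v_{k-1}$ is at expected squared distance at most $2\lambda/K$ from $v^\circ$. The expected weight is thus $O(\lambda/K)$. Each of the $\mathsf T/\gamma$ sets is independent of the earlier ones, so multiplying by $(\mathsf T/\gamma)\cdot\gamma m$ proves the second claim.
\end{proof}

\subsection{Finding the Relevant Atoms}
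To avoid querying sampled atoms that are not relevant, we estimate $M\xi_t$.

\begin{lemma}\label{lem:sketch}
With $\tilde O(K)$ passes in total, of which those for iteration $k$ need only $z_1,\dots,z_k$, one can build random estimators with the following property. Fix any collection of $\Xi^{O(1)}$ pairs $(k,\xi)$ with $\norm\xi\le2/\sqrt K$, independently of the estimators' randomness. With probability at least $19/20$, for all of these pairs, every coordinate of $a_k\nabla f(z_k)\xi$ is estimated to within $1$, without further queries.
\end{lemma}
\begin{proof}
Write $k=2^jo_k$ with $o_k$ odd, and let $k^-=k-2^j$. Let $F_k=\nabla f(z_k)-\nabla f(z_{k^-})$, where the second term is omitted if $k^-=0$. The rows of $F_k$ have norm at most $6L/o_k$. This follows from $G\le L$ if $o_k=1$, and from~\eqref{eq:zmove} otherwise. Moreover, $\nabla f(z_k)=F_k+F_{k^-}+F_{k^{--}}+\cdots$ is a sum of at most $p+1$ terms.

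Draw $b_k=C\lceil(p+1)^2\ln\Xi\rceil\lceil K/o_k^2\rceil$ standard Gaussian vectors $\chi$, and compute each $F_k\chi$ with two passes. Estimate $F_k\xi$ by the average of $\ip{\chi,\xi}F_k\chi$. By Bernstein's inequality, with probability $1-\Xi^{-\Omega(C)}$ the error in a given coordinate is at most
\[
\frac{6L}{o_k}\,\norm\xi\cdot\frac{o_k}{3(p+1)\sqrt K}\le\frac{4L}{(p+1)K}\le\frac1{(p+1)a_K}.
\]
Sum over the at most $p+1$ terms and take a union bound. For each $j$, the sum of $o^{-2}$ over odd $o$ is less than $2$. Hence $\sum_kb_k=\tilde O(K)$.
\end{proof}

\subsection{The Complete Algorithm}\label{sec:together}
Let $\varrho'=\varrho/(100Kd)$. Draw $\lceil C\ln\Xi\rceil$ independent pools \emph{once}. At iteration $k$, proceed as follows.
\begin{enumerate}
\item For $\lambda=2,4,8,\dots$, execute Algorithm~\ref{alg:run} once with each pool. Stop at the first output with $\norm{\hat u-T_k\hat u}\le\varrho'/(1+\mathsf L)$. Evaluating $T_k$ takes two passes.
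\item During a run, handle a sampled atom $(i,l)\in\Hc_{k-1}$ by fetching its stamped gradient, unless that gradient is already stored. For any other sampled atom, query $\nabla f_i(z_k)$ if $\hat\sigma_i\ge l$ or if the estimate of $(\beta_t+M\xi_t)_i$ is at least $l-1$. Otherwise, ignore the atom. Abandon the run before its number of fresh queries exceeds $C\mathsf Tm\lambda/K$.
\item Set $x_k=T_k(\mathrm{round}_k(\hat u))$, update $\sigma_k$ and $\bar x_k$ as in~\eqref{eq:outer}, and update the stamps.
\end{enumerate}
The algorithm returns $\bar x_K$. It halts with an arbitrary point if it would exceed the query bounds derived below.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All $\lambda_k$ are at most a fixed power of $\Xi$, so we restrict $\lambda$ to a polynomial range. We choose $c'$ and then $c''$ so that Proposition~\ref{prop:run} applies in this range and bounds $\E\norm{\hat u-x_k^\circ}^2$ by $\frac1{10}\varrho'^2/(1+\mathsf L)^4$.

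The reference trajectory~\eqref{eq:outer} depends only on the shifts. For each $k$, $\lambda$ and pool, define the \emph{reference run} to be Algorithm~\ref{alg:run} on the reference subproblem, with exact $g_t$ and without abandonment. Reference runs do not depend on the sketches. Each of the following five events has probability at least $19/20$.
\begin{enumerate}
\item[(a)] For each $k$, all points within $\varrho'$ of $x_k^\circ$ have the same rounding. Indeed, the $k$-th shift is independent of $x_k^\circ$, so the failure probability is at most $2Kd\varrho'/\varrho$.
\item[(b)] The estimates are accurate at every step of every reference run. This follows from~\eqref{eq:xi} and Lemma~\ref{lem:sketch}.
\item[(c)] For each $k$, consider the least power of two $\lambda\ge\lambda_k$. Some pool gives a reference run that passes the stopping test and samples at most $C\mathsf Tm\lambda/K$ relevant atoms. Indeed, the pools are independent of the shifts and stamps. By Proposition~\ref{prop:run}, \eqref{eq:certificate} and Markov's inequality, each pool succeeds with probability at least $1/2$. A union bound over $k$ finishes the argument and requires no independence between iterations.
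\item[(d)] $\sum_k\lambda_k=\tilde O(K)$. This follows from Proposition~\ref{prop:gap}, Lemma~\ref{lem:stale} and Markov's inequality.
\item[(e)] The atoms that occur in some pool receive $\tilde O(m)$ stamps in total. Indeed, only atoms in $\Hc$ receive stamps, and the pools are independent of the shifts and stamps. The expected number is thus at most $\lceil C\ln\Xi\rceil\mathsf Tm\,w(\Hc)(1+2\ln K)$, which is $\tilde O(m)$ by Proposition~\ref{prop:envelope}.
\end{enumerate}
Assume all five events. We show by induction on $k$ that the algorithm follows the reference trajectory. By (b), every ignored atom contributes zero to $g_t$, and every fresh query is for a relevant atom. So each run agrees with its reference run until it ends or is abandoned. By (c), some output is accepted with $\lambda<2\lambda_k$. By~\eqref{eq:certificate} and (a), every accepted output yields the reference point $x_k$.

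Iteration $k$ therefore uses $\tilde O(\lambda_k)$ passes and $\tilde O(m\lambda_k/K)$ fresh gradients, in addition to the sketches and the stored gradients. By (d), (e) and Lemma~\ref{lem:sketch}, the totals are $\tilde O(K)$ passes and $\tilde O(m)\le\tilde O(S)$ single gradients. By Proposition~\ref{prop:gap}, the error is at most
\[
\frac{2B}{\alpha K^2}\lesssim B\Big(\frac L{K^2}+\frac G{K\sqrt S}\Big).
\]
Undoing the normalization proves the theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section $\phi=0$, all components are affine, and $\kappa=GR/\eps$. By rescaling, only $\kappa$ and $N$ matter.

\begin{thm}\label{thm:lower}
There are universal constants $c,\kappa_0>0$ with the following property. Let $N\ge1$ and $\kappa\ge\kappa_0$. Any randomized algorithm that solves all instances satisfying Assumption~\ref{asm} with $L=0$, $N$ blocks and $n,d\le(N\kappa)^{O(1)}$ to accuracy $\eps$ needs at least
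\[
c\Big(\frac{N\kappa^{1/2}}{\log^{1/4}(N\kappa)}+(N\kappa)^{2/3}\Big)
\]
block queries.
\end{thm}

\begin{thm}\label{thm:det}
In the same setting, any deterministic algorithm needs at least $cN\kappa^{2/3}$ block queries, even when $\X$ is a Euclidean ball.
\end{thm}

Theorem~\ref{thm:lower} follows from two constructions, one for each term.

\subsection{The First Term: A Path Hidden in Noise}
\begin{prop}\label{prop:path}
Let $N\ge10^4$, and let $K$ exceed a universal constant. There is a class of affine instances with $n,d\le(NK)^{O(1)}$ and $\kappa\lesssim K^2\sqrt{\log(NK)}$ on which randomized algorithms need $\Omega(NK)$ block queries.
\end{prop}
\begin{proof}
Let $\eta=10^{-4}$, $T=\lfloor\eta NK/4\rfloor$, $\ell=\ln(NK)$ and $\delta=K^{-8}$. Let $\nu=c_1/(K\sqrt\ell)$ and $b=\lceil C_1K\ell/\nu^2\rceil$, where $c_1$ is a small constant and $C_1$ is a large one. We show that every deterministic algorithm with $T$ queries succeeds with probability at most $0.12+o(1)$ on a random instance. Here $o(1)$ refers to $K\to\infty$, uniformly in $N$. This suffices by Yao's principle.

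\paragraph{1. The instance.} Let $D$ be a multiple of $K^2$ of order $b^2/\delta^2$, with a large constant factor. Fix vectors $u_1,\dots,u_D\in\{\pm b^{-1/2}\}^b$ with two properties:
\begin{enumerate}
\item[(i)] $|\ip{u_c,u_{c'}}|\le1/(100K)$ whenever $c\ne c'$;
\item[(ii)] for every $Q\succeq0$, at most $\delta D$ indices satisfy $u_c^\top Qu_c>4\ln(4/\delta)\tr Q/b$.
\end{enumerate}
Independent uniform vectors have both properties with positive probability. Property (i) follows from Hoeffding's inequality. For (ii), Jensen's inequality over the eigenvectors of $Q\ne0$ gives $\E\exp(b\,u^\top Qu/(4\tr Q))\le\sqrt2$. So one vector exceeds the threshold with probability at most $\delta/2$. These events are halfspaces in $uu^\top$, and they form a class of VC dimension at most $b^2+1$. The uniform law of large numbers \citep[Theorem~8.3.23]{versh} now gives (ii).

Let $n'=\lceil K^2D^2+6T/(\eta\nu^2)\rceil$. For each \emph{layer} $t\in[K]$, draw the following independently and uniformly:
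\begin{itemize}
\item a permutation $\pi_t$ of $[D]$;
\item a \emph{deleted} set $Z_t\subset[D]$ of size $D/K^2$;
\item for each $c\in[D]$, a \emph{slot} $(J_{t,c},i_{t,c})\in[N]\times[n']$.
\end{itemize}
We call these data the \emph{structure}. With independent standard Gaussian matrices $\Gamma_{J,t}\in\R^{n'\times2b}$, set
\[
A_{J,t}=\nu\Gamma_{J,t}+\sum_{c\notin Z_t:\ J_{t,c}=J}\mathbf e_{i_{t,c}}\,(u_c,-u_{\pi_t(c)})^\top .
\]
We call each term of the sum an \emph{edge}. The variable is $x=(x_0,\dots,x_K)$, with $x_0=u_1$ and $x_t\in\mathrm{conv}\{u_1,\dots,u_D\}$. Thus $R\le2\sqrt K$. The components of block $J$ are the entries of $A_{J,t}(x_{t-1},x_t)$ for $t\in[K]$. Let $c_0=1$ and $c_t=\pi_t(c_{t-1})$. The edge of layer $t$ from $c_{t-1}$ to $c_t$ is \emph{link} $t$.

With probability $1-o(1)$, the following all hold. No link is deleted, and no two edges of a layer share a slot. All rows have norm $O(\nu\sqrt b)=O(\sqrt{K\ell})$. Each half of each row of $\nu\Gamma_{J,t}$ has inner product at most $1/(100K)$ in absolute value with every $u_c$. The last two claims are Gaussian union bounds, using $\ln(NKn'D)\lesssim\ell$.

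On this event, the point $x_t=u_{c_t}$ shows that $P_\star\le0.04/K$. Take $\eps=1/(4K)$, so that $\kappa\lesssim K^2\sqrt\ell$. An $\eps$-optimal point satisfies $\ip{u_{c_{t-1}},x_{t-1}}-\ip{u_{c_t},x_t}\le0.31/K$ for every $t$. Hence $\ip{u_{c_K},x_K}\ge0.69$. By (i), at most one index has this property. A successful algorithm therefore identifies $c_K$.

\paragraph{2. Exposure.} We strengthen the oracle. After $r$ queries, the algorithm knows $A_{J,t}$ on $V^r_{J,t}\oplus V^r_{J,t}$ and knows $A_{J,t}^\top$ on $U^r_{J,t}$. Here $V^r_{J,t}\subset\R^b$ is spanned by the layer $t-1$ and layer $t$ parts of all points and directions sent to block $J$. The space $U^r_{J,t}$ is spanned by the layer $t$ parts of the dual vectors sent to that block. A query increases these dimensions by at most $4$ and $1$, respectively. We write $\Pi_V$ for the orthogonal projection onto $V$.

Let link $t$ have slot $(J,i)$, and write $V=V^r_{J,t}$ and $U=U^r_{J,t}$. The link is \emph{exposed} at time $r$ if
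\[
\norm{\Pi_Vu_{c_{t-1}}}^2+\norm{\Pi_Vu_{c_t}}^2+2\norm{\Pi_U\mathbf e_i}^2>\nu^2 .
\]
Let $r_t$ be the first such time, with $r_t=\infty$ if there is none up to $T$. Let $\Prob_t$ be the law of the experiment in which link $t$ is omitted from the matrices. Suppose that an event $\mathcal E$ is determined by the structure and the answers received before query $r_t$. We claim that
\begin{equation}\label{eq:change}
\Prob(\mathcal E)\le\sqrt{e\,\Prob_t(\mathcal E)} .
\end{equation}

To see this, fix the structure and let $W$ be the difference between the means of the matrices under the two laws. Let $\Pi_r$ be the projection onto the linear functionals measured by the first $r$ queries. It is determined by the first $r-1$ answers. Given those answers, the new information is Gaussian with covariance $\nu^2(\Pi_r-\Pi_{r-1})$, and its two means differ by $(\Pi_r-\Pi_{r-1})W$. So if $\mathcal R_r$ is the likelihood ratio, then $\mathcal R_r^2\exp(-\norm{\Pi_rW}_F^2/\nu^2)$ is a $\Prob_t$-martingale of mean one. For $r<r_t$ we have $\norm{\Pi_rW}_F^2\le\nu^2$, and $r_t$ is predictable. The ratio stopped just before $r_t$ therefore has second moment at most $e$. Cauchy--Schwarz and averaging over the structure give~\eqref{eq:change}.

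\paragraph{3. The path beyond an unexposed link is unknown.} An index $c$ is \emph{popular} in layer $t$ at time $r$ if
\[
\frac1N\sum_J\norm{\Pi_{V^r_{J,t}}u_c}^2>\eta\nu^2 .
\]
Popularity persists over time. The average of these projections has trace at most $4T/N\le K$. By (ii) and the choice of $b$, at most $\delta D$ indices are popular in any layer.

Under $\Prob_s$, the matrices do not depend on the restriction of $\pi_s$ to $Z_s\cup\{c_{s-1}\}$. Conditionally on everything else, each $c_t$ with $t\ge s$ is therefore uniform on a set of at least $D/K^2$ indices. Applying~\eqref{eq:change} and a union bound gives two consequences.

First, the probability that some link is unexposed at time $T$ and the algorithm nevertheless identifies $c_K$ is at most $K\sqrt{eK^2/D}=o(1)$.

Second, let $\mathcal B$ be the event that for some $s<t$ and $r\le T$, link $s$ is unexposed at time $r$ while $c_{t-1}$ or $c_t$ is popular in layer $t$. Then $\Prob(\mathcal B)\le K^2\sqrt{2e\delta K^2}=o(1)$.

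\paragraph{4. Most links take $\Omega(N)$ queries.} Let $R_t=\max_{s\le t}r_s$. Call $t\ge2$ \emph{quick} if $r_t\le\min\{T,R_{t-1}+\eta N\}$. Let $\mathcal Q_t$ be the event that $t$ is quick and neither $c_{t-1}$ nor $c_t$ is popular in layer $t$ at time $\min\{r_t,R_{t-1}-1\}$. Outside $\mathcal B$, every quick $t$ satisfies $\mathcal Q_t$. The event $\mathcal Q_t$ is determined by the structure and the answers before $r_t$.

Under $\Prob_t$, the slot $(J,i)$ of link $t$ is uniform and independent of the transcript and the rest of the structure. Let $r'$ be the last time up to $T$ at which neither endpoint is popular in layer $t$. Then $\mathcal Q_t$ implies one of the following.
\begin{itemize}
\item Block $J$ is queried at some time in $[R_{t-1},R_{t-1}+\eta N]$. This has probability at most $\eta+1/N\le2\eta$.
\item One of the two endpoints has squared projection greater than $\nu^2/3$ on $V^{r'}_{J,t}$. By Markov's inequality over $J$, this has probability at most $6\eta$.
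\item $\norm{\Pi_{U^T_{J,t}}\mathbf e_i}^2>\nu^2/6$. By Markov's inequality over $i$, this has probability at most $6T/(n'\nu^2)\le\eta$.
\end{itemize}
Indeed, the first alternative holds if $r_t\ge R_{t-1}$. Otherwise $r_t\le r'$, and exposure forces the second or the third. By~\eqref{eq:change}, $\Prob(\mathcal Q_t)\le\sqrt{9e\eta}\le0.06$.

If all links are exposed by time $T$, then at most $K/4$ indices $t\ge2$ are not quick, so at least $K/2$ are quick. By Markov's inequality, this has probability at most $0.12+\Prob(\mathcal B)$. Together with Step~3, this bounds the probability of success by $0.12+o(1)$.
\end{proof}

\subsection{The Second Term: Independent Linear Systems}
We use the following estimate of \citet{szarek}. There are universal constants $c_2,C_2>0$ such that a standard Gaussian $k\times k$ matrix $\Gamma$ satisfies
\begin{equation}\label{eq:szarek}
c_2\delta\le\Prob\big(s_{\min}(\Gamma)\le\delta/\sqrt k\big)\le C_2\delta\qquad(0<\delta\le1).
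\end{equation}

\begin{prop}\label{prop:systems}
Let $N\ge1$, and let $k$ exceed a universal constant. There is a class of affine instances with $n=2Nk$, $d=Nk$ and $\kappa\lesssim\sqrt Nk^{3/2}$ on which randomized algorithms need $\Omega(Nk)$ block queries.
\end{prop}
\begin{proof}
\textbf{One block.} Consider a deterministic algorithm that makes at most $k/4$ products with $\Gamma$ or $\Gamma^\top$. It outputs a vector $z$ with $z_1=1$, for which it has computed $\Gamma z$. Say that it \emph{wins} if $\norm{\Gamma z}\le1/2$. The distance from the first column of $\Gamma$ to the span of the others is distributed as $|N(0,1)|$. So the algorithm wins with probability at most $1/2$.

Let $V$ be the span of the right queries. Add left queries until their span $U$ contains $\Gamma V$, so that $k':=k-\dim U\ge3k/4$. Given all the answers, $\Pi_{U^\perp}\Gamma\Pi_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $U^\perp$, by induction over the queries. The subspace $Z=\ker(\Pi_U\Gamma)$ is known, and on it $\Gamma=\Pi_{U^\perp}\Gamma\Pi_{V^\perp}$. Since $\Gamma$ is almost surely invertible, $\Pi_{V^\perp}Z$ has dimension $k'$. As $\Pi_{V^\perp}$ is a contraction, $s_{\min}(\Gamma)$ is at most the least singular value of a fresh $k'\times k'$ Gaussian matrix.

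Let $\mathcal E_0=\{s_{\min}(\Gamma)\le k^{-3/2}\}$. By~\eqref{eq:szarek}, its conditional probability given any transcript is at least $c_2/(2k)$, while $\Prob(\mathcal E_0)\le C_2/k$. Thus
\[
\Prob(\text{lose}\mid\mathcal E_0)\ge c_2/(4C_2)=:4c_0 .
\]
The least right singular vector $\psi$ of $\Gamma$ is uniform on the sphere, up to sign, and independent of the singular values. Also $\Prob(\norm\Gamma_{\rm op}>3\sqrt k)\le e^{-k/2}$. Hence, for large $k$, the event
\[
\mathcal E=\mathcal E_0\cap\{|\psi_1|\ge c_0/\sqrt k\}\cap\{\norm\Gamma_{\rm op}\le3\sqrt k\}
\]
has conditional probability at least $1-2c_0$ given $\mathcal E_0$. It follows that $\Prob(\text{lose}\mid\mathcal E)\ge2c_0$. By averaging, the same holds for randomized algorithms.

\textbf{Many blocks.} Draw $\Gamma_1,\dots,\Gamma_N$ independently, each conditioned on $\mathcal E$. Let
\[
\X=\{z\in\R^k:z_1=1,\ \norm z\le\sqrt k/c_0\}^N,
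\]
and let block $J$ consist of the entries of $\pm\Gamma_Jx_J$. Then $G\le3\sqrt k$ and $R\lesssim\sqrt{Nk}$. The vectors $\psi/\psi_1$ show that $P_\star\le1/(c_0k)$. With $\eps=1/(4\sqrt k)$, we have $\kappa\lesssim\sqrt Nk^{3/2}$, and an $\eps$-optimal point wins in every block.

Suppose that $T$ queries solve this class. Repeat the algorithm $O(1)$ times, evaluate each output with one pass, and keep the best. This fails with probability at most $c_0/2$ and uses $O(T+N)$ queries. Embed a given matrix in a uniformly random block and simulate the other blocks. The embedded block receives $O(T/N+1)$ products in expectation. If $T\le c_3Nk$ for a small constant $c_3$, this number exceeds $k/4$ with probability at most $c_0/2$. Truncating gives a one-block algorithm that loses with probability at most $c_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First, $\Omega(N)$ queries are always necessary. To see this, take $\X=[-R/2,R/2]$, place $GR\pm Gx$ with a random sign in a random block, and set all other components to zero.

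If $\kappa\ge C\sqrt N$, Proposition~\ref{prop:systems} with $k\asymp(\kappa/\sqrt N)^{2/3}$ gives $\Omega((N\kappa)^{2/3})$. Otherwise, that term is $O(N)$.

Next let $K\asymp\kappa^{1/2}/\log^{1/4}(N\kappa)$. If $N<10^4$, the first term is $O((N\kappa)^{2/3})$. If $K=O(1)$, it is $O(N)$. In the remaining case, Proposition~\ref{prop:path} gives $\Omega(NK)$. The maximum of the two bounds is at least half of their sum.
\end{proof}

\subsection{Deterministic Algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\X$ be the unit ball in dimension $O(NK)$, and consider an algorithm with fewer than $NK$ queries. Each block has $K$ groups of $NK$ components, all initially zero. We choose orthonormal vectors $u_1,\dots,u_K$ during the interaction, and set
\[
g_1(x)=K^{-1/2}-\ip{u_1,x},\qquad g_t(x)=\ip{u_{t-1}-u_t,x}\quad(t\ge2).
\]

Phase $t$ ends with the query that reaches the last block not yet visited in that phase. Before answering this query, choose $u_t$ orthogonal to all points and directions queried so far, including the present ones. Choose a vector $\xi_t$ orthogonal to the group $t$ parts of all dual vectors sent so far, with $\max_i\xi_{t,i}=\norm{\xi_t}_\infty=1$. Set group $t$ of this block to $\xi_tg_t(x)$. Earlier queries to this block belong to earlier phases, so they are orthogonal to $u_{t-1}$ and $u_t$. All earlier answers therefore remain valid.

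The algorithm stops during some phase $t\le K$. Install groups $t,\dots,K$ in the same way in a block not visited in that phase, choosing $u_t,\dots,u_K$ orthogonal to the output $x$ as well. Then $\sum_sg_s(x)=K^{-1/2}$, so $P(x)\ge K^{-3/2}$. All components vanish at $K^{-1/2}\sum_su_s$, so $P_\star\le0$. Since $G\le\sqrt2$ and $R=2$, we may take $K\asymp\kappa^{2/3}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Full Vector versus Randomized Methods}
Table~\ref{tab:compare} compares block query bounds. Our bounds have two regimes. For $N\le\sqrt\kappa$, the optimal number of passes is $\tilde\Theta(\kappa^{2/3}N^{-1/3})$, so finer blocks help. For $N\ge\sqrt\kappa$, it is $\tilde\Theta(\sqrt\kappa)$, and further splitting does not help in the worst case.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
{\bf Reference}&{\bf Setting}&{\bf Block queries}\\
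\midrule
\citet{nem04,mdh}&deterministic&$\tilde O(N\kappa)$\\
\citet{cjjs21}, applied to block maxima&randomized&$\tilde O(N\kappa^{2/3}+\sqrt N\kappa)$\\
\citet{kos}&deterministic, bilinear, ball&$\tilde O(N\kappa^{2/3})$\\
\midrule
{\bf This work} (Theorem~\ref{thm:det})&deterministic&$\Omega(N\kappa^{2/3})$\\
{\bf This work} (Corollary~\ref{cor:block}, Theorem~\ref{thm:lower})&randomized&$\tilde\Theta(N\kappa^{1/2}+(N\kappa)^{2/3})$\\
\bottomrule
\end{tabular}
\caption{{\bf Block query complexity of~\eqref{eq:problem}} for $LR\lesssim G$ and $\kappa=GR/\eps$. The lower bounds allow polynomially large blocks and dimension.}\label{tab:compare}
\end{table}

The trade-off in Theorem~\ref{thm:upper} is itself optimal up to logarithms when $S\ge K$ and $LR\lesssim G$. Indeed, with $N=\lceil S/K\rceil$ blocks, $K$ passes and $S$ single gradients cost $O(NK)$ block queries. Theorem~\ref{thm:lower} then forces $\kappa\le\tilde O(K^2)$ and $\kappa\le O(K\sqrt S)$.

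\subsection{Conclusion}
We determined, up to logarithms, the randomized block query complexity of smooth dual-linear problems over the simplex when $LR\lesssim G$. Historical regularization plays a specific role: it bounds the total mass that the dual iterates ever visit.

Several questions remain. Our algorithm performs polynomially many proximal steps between queries, and we have not tried to make it practical. It uses directional derivatives and returns only a primal point. We do not treat a dual penalty or a smaller dual feasible set. Our lower bounds use large blocks, so they do not describe the case of one component per block. Finally, we have not determined the optimal dependence on $L$ when $LR\gg G$.

\end{document}
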